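\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dom}{\mathrm{dom}}

\title[Rate-Optimal Inference for Noise Covariance Kernels]{Rate-Optimal Inference for Noise Covariance Kernels in Parabolic SPDEs without Boundary Compatibility}
\author{Claude}
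\date{Autonomous unpublished manuscript}
\subjclass{60H15, 62G05, 62G10, 62C20}
\keywords{Stochastic partial differential equations, realized covariation, boundary correction, minimax rates, goodness-of-fit test}

\begin{document}

\begin{abstract}
We estimate the noise covariance kernel of a parabolic stochastic partial differential equation with an unknown elliptic operator from data with time step $\Delta$ and mesh size $h$. We determine exactly when the realized covariation studied by Petersson and Schroers satisfies their central limit theorem. Under Dirichlet conditions its error is of order at least $\Delta^{1/4}$ for smooth kernels that do not vanish at the boundary. We remove this obstruction by fitting local polynomials to interior data. For kernels of smoothness $s>1$, with arbitrary boundary values, the new estimator attains the minimax rate $\Delta^{1/2}+h^s$. It satisfies a central limit theorem as soon as $h=o(\Delta^{1/(2s)})$. The theory covers local averages and point values in every dimension, non-self-adjoint operators, nonlinear drifts and stochastic volatility.
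\end{abstract}
\maketitle

\section{Introduction and preliminaries}
\subsection{Introduction}
A spatiotemporal model based on a stochastic partial differential equation (SPDE) combines a differential operator with a model for the noise. The two are usually chosen for unrelated reasons. For instance, the boundary condition may be absorbing while the noise has a stationary Mat\'ern covariance. In this article we show that the noise covariance can be estimated at the parametric rate, and tested, without knowledge of the operator and without compatibility between the noise and the boundary condition.

We work on a bounded Lipschitz domain $\cD\subset\R^d$, $d\ge1$, with the equation
\begin{equation}\label{eq:spde}
\mathrm{d}X_t+AX_t\dd t=f_t\dd t+\sigma_t\dd W_t,\qquad t\in[0,1],
\end{equation}
in $H=L^2(\cD)$. The elliptic operator $A$ and the drift $f$ are unknown. We want to estimate the time average of $Q_t=\sigma_t\sigma_t^*$ in Hilbert--Schmidt norm, from observations with time step $\Delta=1/n$ and spatial mesh size $h$. We call the noise \emph{additive} if $\sigma_t$ is deterministic and constant. The target is then a fixed operator $Q$ with kernel $q$.

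The closest earlier work is that of Petersson and Schroers \cite{PS}. They treat $d\le3$, $f=0$, additive noise and self-adjoint (or symmetrizable) $A$. Under the condition $\|A^{\gamma/2}Q\|_{\cL_2(H)}<\infty$ they prove that the realized covariation converges at rate $\Delta^{\min(\gamma,1)/2}$ and is asymptotically normal if $\gamma\ge1$ \cite[Theorems 4.9 and 4.13]{PS}. These results have two limitations. First, the condition restricts the boundary values of $q$ as well as its smoothness. For a Mat\'ern kernel and Dirichlet conditions it forces $\gamma<1/2$, which gives a rate slower than $\Delta^{1/4}$ and no limit law. Second, the central limit theorem requires $h=o(\Delta^{1/2})$ for local averages and at best $h=\cO(\Delta^{1/4})$ for point values, however smooth $q$ is.

We remove both limitations. Our estimator $\widehat Q$ is the realized covariation of local polynomial fits that use no data from a thin layer along $\partial\cD$. Suppose that the noise is additive and that $q$ has smoothness $s>1$. For local averages, $q\in H^s(\cD^2)$ suffices. Theorems \ref{thm:rate} and \ref{thm:clt} then give
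\begin{gather*}
\big(\E\|\widehat Q-Q\|_{\cL_2(H)}^2\big)^{1/2}=\cO(\Delta^{1/2}+h^s),\\
\Delta^{-1/2}(\widehat Q-Q)\overset{d}{\longrightarrow}N(0,\Gamma)\quad\text{if }h=o(\Delta^{1/(2s)}),
\end{gather*}
with the same covariance $\Gamma$ as in \cite{PS}. Theorem \ref{thm:lower} shows that the rate is minimax optimal, and that for $s<1$ no estimator attains $\Delta^{1/2}$ uniformly. A Mat\'ern kernel with parameter $\nu$ has $s=2\nu+d/2$. Thus, for $d\ge2$, every Mat\'ern model can be tested under Dirichlet as well as Neumann conditions. For $d=2$ and $\nu=3/2$, the number of local averages per time point only has to grow faster than $n^{1/4}$, where \cite{PS} needs faster than $n$. A change of estimator is unavoidable: by Theorem \ref{thm:plain}, the rate $\Delta^{1/4}$ reflects an actual bias of the realized covariation.

The results hold for the general equation \eqref{eq:spde} and need no smoothness of $X_0$. In particular they cover anisotropic advection-diffusions, nonlinear drifts and stochastic volatility, the three extensions conjectured in \cite[Section 1.1]{PS}. The proofs split the error by It\^o's formula into the error for the driving semimartingale, a negligible remainder and a bias. The bias is bounded with heat kernel estimates in place of fractional powers of $A$.

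Benth, Schroers and Veraart \cite{BSV} developed a limit theory for realized covariations adjusted by a known semigroup, and gave conditions on the semigroup and the volatility under which the adjustment can be omitted. We use their theorem for Hilbert space-valued semimartingales. Kloster and Benth \cite{KB} estimate an unknown semigroup from local averages over a long time span. Keeping the observations away from the boundary is common for white noise models, see \cite{BT}. Presmoothing curves by local polynomials is a standard device in functional data analysis \cite{ZC}. For independent curves on a common grid, optimal rates with a discretization term like $h^s$ were found in \cite{CY} for the mean and in \cite{BH} for the covariance. The additional difficulty here is the bias caused by the unknown semigroup.

Section \ref{sec:perfect} treats the uncorrected realized covariation. Section \ref{sec:sampling} introduces the sampling schemes and the estimator. The main results are in Section \ref{sec:theory}, and Section \ref{sec:gof} applies them to testing. Proofs are collected in the Appendix.

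\subsection{Preliminaries and notation}
Let $W$ be a cylindrical Wiener process on a separable Hilbert space $U$, with respect to a normal filtration $(\cF_t)$. We identify the spaces of Hilbert--Schmidt operators $\cL_2(U,H)$ and $\cL_2(H)$ with $L^2(\cD;U)$ and $L^2(\cD^2)$. Then $Q_t$ is identified with its kernel $q_t(x,y)=\langle\sigma_t(x),\sigma_t(y)\rangle_U$. The norms of these spaces and of $H$ are all written $\|\cdot\|$, and $\|Y\|_p=(\E\|Y\|^p)^{1/p}$.

For functions, $(v\otimes w)(x,y)=v(x)w(y)$ and $v^{\otimes2}=v\otimes v$. For operators, $(F\otimes F')q$ is obtained by applying $F$ in $x$ and $F'$ in $y$. Operators act coordinatewise on $U$-valued functions.

We put $t_i=i\Delta$, $\Delta_iX=X_{t_i}-X_{t_{i-1}}$ and $\rho(x)=\mathrm{dist}(x,\partial\cD)$. Since $\cD$ is Lipschitz, $\{x\in\cD:\rho(x)\le t\}$ has volume $\cO(t)$. The positive constants $c,C$, and those implicit in $\lesssim$, do not depend on $n$ or $h$. Finally, $MN(0,\Gamma)$ is the conditionally centered Gaussian law on $\cL_2(H)$ with conditional covariance
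\[
\Gamma B=\int_0^1Q_t(B+B^*)Q_t\dd t .
\]
For additive noise it is the Gaussian law $N(0,\Gamma)$ with $\Gamma B=Q(B+B^*)Q$.

\section{Realized variations under perfect spatial observations}\label{sec:perfect}
We first determine what the uncorrected estimator $RV=\sum_{i=1}^n(\Delta_iX)^{\otimes2}$ can achieve.

\begin{assumption}\label{ass:basic}
The operator $-A$ generates an analytic $C_0$-semigroup $S$ on $H$. The variable $X_0$ is $\cF_0$-measurable, $f$ and $\sigma$ are predictable, and
\[
\|X_0\|_4+\sup_{t\le1}\big(\|f_t\|_4+\|\sigma_t\|_4\big)<\infty .
\]
\end{assumption}

Throughout, $X$ is the mild solution
\begin{equation}\label{eq:mild}
X_t=S(t)X_0+\int_0^tS(t-r)\dd N_r,\qquad N_t=\int_0^tf_r\dd r+\int_0^t\sigma_r\dd W_r .
\end{equation}
The processes $f$ and $\sigma$ may depend on $X$. For $v\in H$ or $v\in\cL_2(H)$ let
\[
\omega(u,v)=\sup_{t\le u}\|(I-S(t))v\| .
\]

\begin{theorem}\label{thm:plain}
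Let Assumption \ref{ass:basic} hold.
\begin{enumerate}[label=(\Alph*)]
\item If $\E\int_0^1\omega(u,Q_t)\dd t+\E\,\omega(u,X_0)^2=o(u^{1/2})$ as $u\to0$, then
\begin{equation}\label{eq:plainclt}
\Delta^{-1/2}\Big(RV-\int_0^1Q_t\dd t\Big)\longrightarrow MN(0,\Gamma)\quad\text{stably in law in }\cL_2(H).
\end{equation}
\item Let the noise be additive, $X_0=0$ and $f=0$. Let $A$ be self-adjoint and positive definite with compact inverse. Then $\|\E RV-Q\|\ge\omega(\Delta,Q)/6$, and \eqref{eq:plainclt} holds if and only if $\omega(u,Q)=o(u^{1/2})$.
\item In the situation of (B), let $\dom(A^{1/2})=H^1_0(\cD)$ and $q\in H^1(\cD^2)\cap C(\bar\cD^2)$. Suppose that $q(x_0,x_0)>0$ for some $x_0\in\partial\cD$. Then $\|RV-Q\|\ge c\Delta^{1/4}$ with probability tending to one.
\end{enumerate}
\end{theorem}

For self-adjoint $A$, the conditions $\|A^{1/2}Q\|<\infty$ and $\|A^{1/4}X_0\|_4<\infty$ of \cite[Theorem 4.13(A)]{PS} imply the hypothesis of part (A), by dominated convergence in the eigenbasis. In the situation of part (C), a test that compares $n\|RV-Q\|^2$ with a fixed critical value rejects the true covariance with probability tending to one.

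\section{Sampling setting}\label{sec:sampling}
Let $\cT_h$ be a finite partition of $\cD$ into sets of positive measure and diameter at most $h$. We observe $OX_{t_i}$, $i\le n$, for one of three observation operators.
\begin{enumerate}[label=(\Alph*)]
\item (Continuous sampling) $O=I$. In this case we set $h=0$.
\item (Local averages) $O=P_h$, where $P_hv=\sum_{T\in\cT_h}\ind_T|T|^{-1}\int_Tv$.
\item (Pointwise sampling) $O=I_h$, where $I_hv=\sum_{T\in\cT_h}v(x_T)\ind_T$ for given points $x_T\in\bar T$.
\end{enumerate}
These include the data considered in \cite{PS}. For the vertices of a triangulation one takes the Voronoi cells, which at most doubles $h$. No shape regularity is required. Point values of $X$ are defined in Appendix \ref{app:point}, and only interior points will be used.

We now construct the estimator. Since $\cD$ is Lipschitz, there are $\kappa\in(0,1/3]$ and $b_0\in(0,1]$ such that $\cD\cap B(x,b)$ contains a ball of radius $3\kappa b$ whenever $x\in\cD$ and $b\le b_0$. Fix a degree $k\ge1$ and define the bandwidth
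\begin{equation}\label{eq:b}
b=\max\big(Lh,\ \Delta^{1/2}\log n\big).
\end{equation}
Here $L\ge1/\kappa$ is a constant, depending only on $k$, $d$ and $\kappa$, that is large enough for Lemma \ref{lem:stable} below. We always assume $n\ge8$ and $b\le b_0$.

Tile $\R^d$ by cubes of side $b$. For each cube $G$ that meets $\cD$, choose $x\in G\cap\cD$ and a ball $B_G$ of radius $\kappa b$ whose concentric triple lies in $\cD\cap B(x,b)$. Define
\[
Rv=p_G\ \text{ on }G\cap\cD,\qquad p_G=\operatorname*{arg\,min}_{\deg p\le k}\|Ov-Op\|_{L^2(B_G)} ,
\]
where the minimum is over polynomials. Thus $Rv$ depends only on $Ov$, and near the boundary it is an extrapolation from the interior. With $m=\lfloor n^{2/3}\rfloor$ and $\tau=m\Delta$, the estimator and its target are
\begin{equation}\label{eq:est}
\widehat Q=\frac1{1-\tau}\sum_{i=m+1}^n(R\Delta_iX)^{\otimes2},\qquad \bar Q=\frac1{1-\tau}\int_\tau^1Q_t\dd t .
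\end{equation}
For additive noise, $\bar Q=Q$. The first $m$ increments are omitted so that no smoothness of $X_0$ is needed. The estimator is positive semidefinite, and its bandwidth depends neither on $A$ nor on the smoothness of the kernel.

Let $\mu$ be Lebesgue measure on $\{x\in\cD:\rho(x)\ge\kappa b\}$ if $O\ne I_h$. If $O=I_h$, let $\mu$ put mass $|T|$ at each $x_T$ with $\rho(x_T)\ge\kappa b$. We write $\|\cdot\|_\mu$ for the norms of $L^2(\mu)$ and $L^2(\mu\otimes\mu)$. For a function $g$ on $\R^{2d}$ and $r>0$, put
\[
\|g\|_{(r)}=\begin{cases}\|g\|_{L^2(\R^{2d})}&\text{if }O\ne I_h,\\[2pt]
\big\|\sup_{|w|\le r}|g(\cdot+w)|\big\|_{L^2(\R^{2d})}&\text{if }O=I_h.\end{cases}
\]
The second norm follows the idea of averaged moduli of smoothness \cite{SP}. Both norms are translation invariant and nondecreasing in $r$, and they satisfy $\|g\|_{(2r)}\lesssim\|g\|_{(r)}$. Since $\sqrt2h\le b$,
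\begin{equation}\label{eq:sampling}
\|g(\cdot+w)\|_\mu\le\|g\|_{(b)}\qquad\text{for all }w\in\R^{2d}.
\end{equation}
The next two lemmata describe the stability and the accuracy of $R$.

\begin{lemma}\label{lem:stable}
For $L$ large enough, $R$ is well defined and linear, and it reproduces polynomials of degree at most $k$. Moreover,
\[
\|Rv\|_{L^2(G\cap\cD)}\lesssim\|Ov\|_{L^2(B_G)},\qquad\|Rv\|\lesssim\|v\|_\mu,\qquad\|(R\otimes R)g\|\lesssim\|g\|_\mu .
\]
\end{lemma}

\begin{lemma}\label{lem:approx}
For smooth $g$ on $\R^{2d}$ we have $\|(R\otimes R)g-g\|\lesssim b^{k+1}\|\nabla^{k+1}g\|_{(b)}$.
\end{lemma}

\section{Asymptotic theory}\label{sec:theory}
We state the conditions on $A$ and on the noise, then the rates, and then the limit law.

\subsection{Regularity conditions}
\subsubsection{Regularity conditions on the operator $A$}

\begin{assumption}\label{ass:A}
The operator $S(t)$ has a kernel $p_t(x,y)$, and both $p$ and $\partial_tp$ are continuous on $(0,1]\times\cD^2$. For $0<t\le1$ and $x,y\in\cD$:
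\begin{enumerate}[label=(\Alph*)]
\item $|p_t(x,y)|+t|\partial_tp_t(x,y)|\le Ct^{-d/2}e^{-c|x-y|^2/t}$;
\item $|S(t)1(x)-1|+t|\partial_tS(t)1(x)|\le C(t+e^{-c\rho(x)^2/t})$;
\item for each $\phi\in C_c^\infty(\cD)$ we have $S(t)\phi-\phi=o(t^{1/2})$ as $t\to0$, in $H$ if $O\ne I_h$ and uniformly on $\cD$ if $O=I_h$.
\end{enumerate}
\end{assumption}

Condition (B) says that at time $t$ the boundary is felt only within a distance of order $t^{1/2}$. The next proposition covers the operators in \cite[Examples 4.1 and 4.2]{PS}. It needs no convexity of $\cD$ and no gradient structure of the advection field.

\begin{proposition}\label{prop:elliptic}
Let $A$ be the operator associated with the form
\[
\mathfrak a(u,v)=\int_\cD\big(a\nabla u\cdot\nabla v+(\mathbf v\cdot\nabla u)v+a_0uv\big)\dd x
\]
on $H^1_0(\cD)$ (Dirichlet conditions) or on $H^1(\cD)$ (Neumann conditions). Let $a,\mathbf v,a_0$ be real, bounded and measurable, and let the matrix $a$ be uniformly elliptic. If $O=I_h$, let $a$ also be Lipschitz. Then $S$ is analytic and Assumption \ref{ass:A} holds.
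\end{proposition}

\subsubsection{Regularity conditions on the noise covariance}
Fix $\varphi\in C_c^\infty(\R^{2d})$, supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,k$. Let $\varphi_r=r^{-2d}\varphi(\cdot/r)$. For $0<s<k+1$ define
\[
|q|_s=\inf_{\tilde q}\Big(\|\tilde q\|_{(1)}+\sup_{0<r\le1}r^{-s}\|\tilde q-\tilde q*\varphi_r\|_{(r)}\Big).
\]
The infimum is over extensions $\tilde q$ of $q$ to $\R^{2d}$, which must be continuous if $O=I_h$. This norm does not involve $A$ and imposes no boundary condition on $q$.

\begin{assumption}\label{ass:Q}
For some $s\in(0,k+1)$ we have $|q_t|_s\le\xi_t$, where $\xi$ is a measurable process with $\E(\int_0^1\xi_t\dd t)^2<\infty$. If $O=I_h$, then in addition $X_0$, $f_t$ and $\sigma_t$ are continuous on $\bar\cD$, and the moment bounds of Assumption \ref{ass:basic} hold for the supremum norm.
\end{assumption}

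No regularity in time is assumed. For additive noise with a continuous kernel, $\sigma$ can always be taken continuous, namely $\sigma(x)=q(x,\cdot)$ in the reproducing kernel Hilbert space of $q$.

\begin{example}[Sobolev kernels]
Let $O\ne I_h$. Since $|1-\hat\varphi(r\xi)|\lesssim\min(1,|r\xi|^{k+1})$, Plancherel's theorem gives $|q|_s\lesssim\|q\|_{H^s(\cD^2)}$.
\end{example}

\begin{example}[Mat\'ern kernels]
Let $q(x,y)=\mathcal K(x-y)$, where $\hat{\mathcal K}(\xi)$ is proportional to $(c_0+|\xi|^2)^{-\nu-d/2}$ and $c_0,\nu>0$. Then $|q|_s<\infty$ in all three sampling schemes whenever $s\le2\nu+d/2$ and $s<k+1$.

To see this, use a smooth dyadic partition of unity in $\xi$ to write $\mathcal K=\sum_{i\ge0}\mathcal K_i$, where $|\nabla^j\mathcal K_i(x)|\lesssim2^{i(j-2\nu)}(1+2^i|x|)^{-d}$. Let $g^i$ be $\mathcal K_i(x-y)$ multiplied by a fixed smooth cutoff equal to one on $\cD^2$. Then
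\[
\|\nabla^jg^i\|_{(r)}\lesssim2^{i(j-2\nu)}\max(r,2^{-i})^{d/2},\qquad r\le1 .
\]
If $2^ir\le1$, Taylor's formula gives $\|g^i-g^i*\varphi_r\|_{(r)}\lesssim r^{k+1}2^{i(k+1-2\nu-d/2)}$. If $2^ir>1$, the same norm is $\cO(2^{-2\nu i}r^{d/2})$. The sum over $i$ is $\cO(r^s)$.
\end{example}

\subsection{Convergence rates}

\begin{theorem}\label{thm:rate}
Let Assumptions \ref{ass:basic}, \ref{ass:A} and \ref{ass:Q} hold. Then, for $O\in\{I,P_h,I_h\}$,
\[
\|\widehat Q-\bar Q\|_2\le C\begin{cases}\Delta^{1/2}+h^s&\text{if }s>1,\\(\Delta^{1/2}\log n)^s+h^s&\text{if }s\le1.\end{cases}
\]
The constant depends on $A$, $X_0$, $f$ and $\sigma$ only through the constants in Assumption \ref{ass:A}(A),(B) and the moment bounds.
\end{theorem}

The matching lower bound holds already for the heat equation with additive noise and an unknown diffusivity.

\begin{theorem}\label{thm:lower}
Let $\cD=(0,1)^d$ and $0<s<k+1$. If $O\ne I$, let $\cT_h$ be the uniform grid of $M^d$ cubes, so that $h=\sqrt d/M$, and let each $x_T$ be a vertex or the center of $T$. Let $A_0$ be the negative Dirichlet Laplacian. Consider all models with $X_0=0$, $f=0$, $A\in\{A_0,2A_0\}$ and additive noise with a continuous kernel satisfying $\sup|q|+|q|_s\le1$. Every estimator $\widetilde Q$ based on $(OX_{t_i})_{i\le n}$ satisfies
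\[
\sup_{A,Q}\|\widetilde Q-Q\|_2\ge c\big(\Delta^{1/2}+h^s+(\Delta/\log n)^{s/2}\big).
\]
\end{theorem}

Theorem \ref{thm:rate} holds uniformly over this class. Hence the minimax rate for $s>1$ is exactly $\Delta^{1/2}+h^s$. For $s\le1$ the two theorems determine it only up to a power of $\log n$.

\subsection{Asymptotic normality}

\begin{theorem}\label{thm:clt}
Let Assumptions \ref{ass:basic}, \ref{ass:A} and \ref{ass:Q} hold with $s>1$. Let $O\in\{I,P_h,I_h\}$ and $h=o(\Delta^{1/(2s)})$. Then
\[
\Delta^{-1/2}(\widehat Q-\bar Q)\longrightarrow MN(0,\Gamma)\quad\text{stably in law in }\cL_2(H).
\]
\end{theorem}

For Mat\'ern noise and $k$ large enough, the conditions on $s$ and $h$ read $\nu>1/2-d/4$ and $h=o(\Delta^{1/(4\nu+d)})$. By Theorem \ref{thm:lower}, neither the threshold $1$ for $s$ nor the exponent $1/(2s)$ can be lowered if the rate $\Delta^{1/2}$ is to hold uniformly.

\begin{remark}[Relation to the conditions of \cite{PS}]
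The endpoint $\gamma=1$ of \cite[Theorem 4.13(A),(B)]{PS} is covered by Theorem \ref{thm:plain}(A). Indeed, the realized covariation of local averages is $P_h\,RV\,P_h$. As $h\to0$, $P_h\otimes P_h\to I$ uniformly on compact subsets of $\cL_2(H)$. So \eqref{eq:plainclt} carries over whenever $\|(I-P_h)\int_0^1Q_t\dd t\|=o_p(\Delta^{1/2})$, which holds under their assumptions. Their pointwise result is formulated for abstract self-adjoint operators, whereas ours needs Assumption \ref{ass:A}, so it is not formally contained in ours. For $s\le1$ and kernels that satisfy their condition with $\gamma=s$, their rate has no logarithmic factor.
\end{remark}

\section{Goodness-of-fit tests for the noise covariance}\label{sec:gof}
The tests of \cite[Section 5]{PS} can now be run with $\widehat Q$. For a covariance operator $Q\neq0$ with eigenvalues $\ell_1\ge\ell_2\ge\dots$, let $c_\alpha(Q)$ be the $(1-\alpha)$-quantile of
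\[
V(Q)=\sum_{j\le i}2\ell_i\ell_j\zeta_{ij}^2,
\]
where $\alpha\in(0,1)$ and the $\zeta_{ij}$ are independent standard normal variables.

\begin{theorem}\label{thm:gof}
Let the noise be additive and let the conditions of Theorem \ref{thm:clt} hold. Let $\mathcal Q$ be a set of nonzero covariance operators that is compact in trace norm. Let $Q^\circ$ be a measurable minimizer of the distance $\|\widehat Q-\cdot\|$ over $\mathcal Q$. The test that rejects $H_0:Q\in\mathcal Q$ when
\[
n\|\widehat Q-Q^\circ\|^2>c_\alpha(Q^\circ)
\]
has asymptotic level at most $\alpha$ at each $Q\in\mathcal Q$, and exactly $\alpha$ if $\mathcal Q$ is a single point. If $Q\notin\mathcal Q$, it rejects with probability tending to one.
\end{theorem}

\appendix

\section{Pointwise evaluation of the SPDE}\label{app:point}
Let $O=I_h$. By Assumption \ref{ass:A}(A), the maps $v\mapsto S(t)v(x)$ are bounded on $C(\bar\cD;U)$, uniformly in $t\le1$ and $x\in\cD$. Under Assumption \ref{ass:Q} we may therefore define
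\[
X_t(x)=S(t)X_0(x)+\int_0^tS(t-r)f_r(x)\dd r+\int_0^t\langle S(t-r)\sigma_r(x),\mathrm{d}W_r\rangle_U .
\]
This is a version of \eqref{eq:mild} that is mean-square continuous in $x\in\cD$. The same convention is used in \cite[Appendix A]{PS}. Since $R$ involves finitely many interior point values, it commutes with these integrals.

\section{Proofs}
For $0<u\le\Delta$ and $1\le l<n$ put
\begin{gather*}
K_0(u)=S(u),\qquad D_0(u)=S(u)-I,\\
K_l(u)=D_l(u)=S(u+l\Delta)-S(u+(l-1)\Delta).
\end{gather*}
We often omit $u$. For $r\in[t_{j-1},t_j)$ let $j(r)=j$ and $u(r)=t_j-r$. Then \eqref{eq:mild} gives
\begin{equation}\label{eq:incr}
\Delta_iX=D_{i-1}(\Delta)X_0+\int_0^{t_i}K_{i-j(r)}(u(r))\dd N_r .
\end{equation}
Let $Z_n=\sum_{i=1}^n(\Delta_iN)^{\otimes2}-\int_0^1Q_t\dd t$. We use \cite[Theorem 3.5]{BSV} with the identity semigroup. It states that if $\int_0^1(\|f_t\|^2+\|\sigma_t\|^4)\dd t<\infty$ almost surely, then
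\begin{equation}\label{eq:bsv}
\Delta^{-1/2}Z_n\longrightarrow MN(0,\Gamma)\quad\text{stably in law in }\cL_2(H).
\end{equation}

\subsection{Key discretization result}
In this subsection, either $R$ and $m$ are as in Section \ref{sec:sampling}, or $R=I$ and $m=0$. In both cases $\tau=m\Delta\to0$. Let $\cB=C(\bar\cD;U)$ for pointwise sampling and $\cB=L^2(\cD;U)$ otherwise. Scalar functions are regarded as elements of $\cB$ by multiplying them with a unit vector. Consider the following conditions for $v\in\cB$:
\begin{gather}
\|Rv\|\lesssim\|v\|_\cB,\qquad\sup_u\|RD_l(u)v\|\lesssim(l+1)^{-1}\|v\|_\cB\quad(0\le l<n),\label{eq:K1}\\
\|Rv-v\|+\sup_u\|RD_l(u)v\|\to0\quad\text{as }n\to\infty,\text{ for fixed $v$ and $l$}.\label{eq:K2}
\end{gather}
The bias will be measured by
\[
\beta(q)=\|(R\otimes R)q-q\|+\sup_u\Big(2\|(RD_0\otimes R)q\|+\sum_{l=0}^{n-1}\|(RD_l\otimes RD_l)q\|\Big).
\]

\begin{proposition}\label{prop:key}
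Let the moment bounds of Assumption \ref{ass:basic} hold in the norm of $\cB$, and assume \eqref{eq:K1}. Put $\eta_i=RD_{i-1}(\Delta)X_0$. Then
\[
\sum_{i=m+1}^n(R\Delta_iX)^{\otimes2}-\int_\tau^1Q_t\dd t=Z_n+\cR_n+\cE_n,
\]
where $\|Z_n\|_2+\|\cR_n\|_2\lesssim\Delta^{1/2}$ and
\begin{equation}\label{eq:En}
\|\cE_n\|\le\int_0^1\beta(q_t)\dd t+\sum_{i=m+1}^n\|\eta_i\|^2 .
\end{equation}
If \eqref{eq:K2} also holds, then $\|\cR_n\|_2=o(\Delta^{1/2})$.
\end{proposition}

\begin{proof}
\emph{Step 1: a bilinear estimate.} Consider families $F=(F_l(r))_{l\ge0,\,r\in[0,1)}$ of deterministic operators with $F_l(r)=0$ for $j(r)+l>n$. Put
\[
\gamma^F_l(r)=\|F_l(r)f_r\|_4+\|F_l(r)\sigma_r\|_4,\qquad[F]^2=\sum_l\int_0^1\gamma_l^F(r)^2\dd r .
\]
Call $F$ admissible if $\gamma_l^F(r)\lesssim(l+1)^{-1}$. For admissible $F,F'$ and $t\le t_i$ define
\[
Y_i^F(t)=\int_0^tF_{i-j(r)}(r)\dd N_r,\qquad J(F,F')=\sum_l\int_0^1Y^F_{j(r)+l}(r)\otimes F'_l(r)\dd N_r,
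\]
with $Y^F_i=0$ for $i>n$. It\^o's formula for each $Y_i^F(t)^{\otimes2}$ gives
\begin{equation}\label{eq:ito}
\sum_{i=1}^nY_i^F(t_i)^{\otimes2}=J(F,F)+J(F,F)^*+\int_0^1\sum_l\big(F_l(r)\otimes F_l(r)\big)q_r\dd r .
\end{equation}
Let $y_l(r)=\|Y^F_{j(r)+l}(r)\|_4$. The Burkholder--Davis--Gundy and Minkowski inequalities, with Cauchy--Schwarz for the drift, yield
\[
y_l(r)^2\lesssim\int_0^r\gamma^F_{j(r)+l-j(r')}(r')^2\dd r' .
\]
Admissibility then gives $y_l(r)^2\lesssim\Delta\sum_{l'\ge l}(l'+1)^{-2}\lesssim\Delta/(l+1)$. Integrating in $r$ instead gives $\int_0^1y_l(r)^2\dd r\lesssim\Delta[F]^2$. By It\^o's isometry and H\"older's inequality,
\begin{equation}\label{eq:J}
\begin{split}
\|J(F,F')\|_2&\lesssim\sum_l\Big(\int_0^1y_l(r)^2\gamma_l^{F'}(r)^2\dd r\Big)^{1/2}\\
&\lesssim\Delta^{1/2}\sum_l\min\big((l+1)^{-3/2},[F],[F']\big)\lesssim\Delta^{1/2}\min\big(1,[F],[F']\big)^{1/3}.
\end{split}
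\end{equation}

\emph{Step 2: comparison with $N$.} Take
\[
F_l(r)=RK_l(u(r))\,\ind_{\{m<j(r)+l\le n\}},\qquad E_l(r)=\ind_{\{l=0\}}I .
\]
By \eqref{eq:K1}, the families $F$, $E$ and $F-E$ are admissible. By \eqref{eq:ito}, $Z_n=J(E,E)+J(E,E)^*$. Put
\[
\Psi=J(F,F)-J(E,E)=J(F-E,F)+J(E,F-E).
\]
Then \eqref{eq:J} gives $\|Z_n\|_2+\|\Psi\|_2\lesssim\Delta^{1/2}$. Under \eqref{eq:K2}, dominated convergence gives $\gamma_l^{F-E}(r)\to0$ for each $l$ and each $r>0$, because $\tau\to0$. Hence $[F-E]\to0$ and $\|\Psi\|_2=o(\Delta^{1/2})$.

\emph{Step 3: the initial value.} Set $\eta_i=0$ for $i>n$. Since the $\eta_i$ are $\cF_0$-measurable,
\[
\Xi:=\sum_{i>m}\eta_i\otimes Y_i^F(t_i)=\int_0^1\sum_l\eta_{j(r)+l}\otimes F_l(r)\dd N_r,
\]
and therefore
\[
\|\Xi\|_2^2\lesssim\Delta\sum_{j\ge1}\Big(\sum_{l\ge0}\frac{\|\eta_{j+l}\|_4}{l+1}\Big)^2 .
\]
By \eqref{eq:K1}, $\|\eta_i\|_4\lesssim1/i$. The inner sum is thus $\cO(j^{-1}\log(j+1))$, and $\|\Xi\|_2\lesssim\Delta^{1/2}$. Under \eqref{eq:K2}, $\|\eta_i\|_4\to0$ for each $i$, so $\|\Xi\|_2=o(\Delta^{1/2})$ by dominated convergence.

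\emph{Step 4: the decomposition.} By \eqref{eq:incr}, $R\Delta_iX=\eta_i+Y_i^F(t_i)$ for $i>m$, while $Y_i^F=0$ for $i\le m$. By \eqref{eq:ito}, the asserted identity holds with $\cR_n=\Psi+\Psi^*+\Xi+\Xi^*$ and
\[
\cE_n=\sum_{i>m}\eta_i^{\otimes2}+\int_0^1\Big(\sum_l\big(F_l(r)\otimes F_l(r)\big)q_r-\ind_{\{r\ge\tau\}}q_r\Big)\dd r .
\]
We have $F_0(r)=R+RD_0$ for $r\ge\tau$ and $F_0(r)=0$ for $r<\tau$. Since $q_r$ is symmetric, the integrand has norm at most $\beta(q_r)$ in both cases.
\end{proof}

\subsection{Proofs of Section \ref{sec:perfect}}

\begin{proof}[Proof of Theorem \ref{thm:plain}]
(A) We apply Proposition \ref{prop:key} with $R=I$ and $m=0$. Condition \eqref{eq:K1} follows from $\|AS(t)\|_{\cL(H)}\lesssim1/t$, and \eqref{eq:K2} from strong continuity.

For $v$ in $H$ or $\cL_2(H)$, let $t=(l+1)\Delta$ and $\bar v=t^{-1}\int_0^tS(r)v\dd r$. Then $\|v-\bar v\|\le\omega(t,v)$ and $\|A\bar v\|\le\omega(t,v)/t$. Hence
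\[
\|D_lv\|\lesssim\frac{\|v-\bar v\|}{l+1}+\Delta\|A\bar v\|\lesssim\frac{\omega((l+1)\Delta,v)}{l+1}.
\]
In $D_lQ_tD_l^*$ we use this bound for $D_lQ_t$ and \eqref{eq:K1} for the remaining factor. By \eqref{eq:En},
\[
\E\|\cE_n\|\lesssim\sum_{i=1}^ni^{-2}\,\E\Big[\int_0^1\omega(i\Delta,Q_t)\dd t+\omega(i\Delta,X_0)^2\Big]=\Delta^{1/2}\sum_{i=1}^ni^{-3/2}\varepsilon(i\Delta),
\]
where $\varepsilon$ is bounded on $(0,1]$ and $\varepsilon(0+)=0$. This is $o(\Delta^{1/2})$, so \eqref{eq:bsv} proves the claim.

(B) Let $(\lambda_i,e_i)$ be the eigenpairs of $A$, and put $x_i=\lambda_i\Delta$ and $\alpha_i=e^{-x_i}$. Since $f=0$, the terms $J$ in \eqref{eq:ito} are centered. Thus \eqref{eq:J} gives
\begin{equation}\label{eq:var}
\|RV-\E RV\|_2\lesssim\Delta^{1/2},
\end{equation}
and $\E RV$ is the last term of \eqref{eq:ito}. Its matrix entries are $w_{ij}\langle Qe_i,e_j\rangle$, where each $l$ makes a nonnegative contribution to $w_{ij}$. Extending the sum to all $l\ge0$ gives
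\[
w_{ij}\le\frac1\Delta\int_0^\Delta e^{-(\lambda_i+\lambda_j)u}\dd u\,\Big(1+\frac{(1-\alpha_i)(1-\alpha_j)}{1-\alpha_i\alpha_j}\Big)=\frac{2-\alpha_i-\alpha_j}{x_i+x_j}.
\]
Since $x-1+e^{-x}\ge x\min(x,1)/3$ for $x\ge0$, we obtain
\[
1-w_{ij}\ge\tfrac16\min(\max(x_i,x_j),1)\ge\tfrac16(1-\alpha_i).
\]
Hence $\|\E RV-Q\|\ge\|(I-S(\Delta))Q\|/6=\omega(\Delta,Q)/6$.

If \eqref{eq:plainclt} holds, tightness and \eqref{eq:var} show that $\Delta^{-1/2}(RV-Q)$ is bounded in $L^2(\Omega)$. By uniform integrability, its mean converges in norm to the mean of the limit, which is zero. So $\omega(1/n,Q)=o(n^{-1/2})$, and $\omega(u,Q)=o(u^{1/2})$ by monotonicity. The converse is part (A).

(C) Let $\chi=\min(1,\rho/\Delta^{1/2})$, acting by multiplication. Then $\chi q(\cdot,y)\in H^1_0(\cD)$ for almost every $y$. Since $q$ is bounded and lies in $H^1$, we have $\|A^{1/2}\chi Q\|\lesssim\Delta^{-1/4}$ and $\|(1-\chi)Q\|\lesssim\Delta^{1/4}$. Therefore $\|A^{1/2}S(\Delta)Q\|\lesssim\Delta^{-1/4}$. Hardy's inequality $\|v/\rho\|\lesssim\|\nabla v\|$ on $H^1_0(\cD)$ now gives
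\[
\|\ind_{\{\rho\le t\}}S(\Delta)Q\|\le Ct\Delta^{-1/4}.
\]
By continuity of $q$ at $(x_0,x_0)$, we have $\|\ind_{\{\rho\le t\}}Q\|\ge ct^{1/2}$ for small $t$. Taking $t=\epsilon\Delta^{1/2}$ with a small fixed $\epsilon$, we find $\omega(\Delta,Q)\ge(c\epsilon^{1/2}-C\epsilon)\Delta^{1/4}\gtrsim\Delta^{1/4}$. Part (B) and \eqref{eq:var} complete the proof.
\end{proof}

\subsection{Proofs of Section \ref{sec:sampling}}

\begin{proof}[Proof of Lemma \ref{lem:stable}]
Since $h\le\kappa b$, every cell that meets $B_G$ lies in the closed concentric double of $B_G$, on which $\rho\ge\kappa b$. Let $\deg p\le k$. By scaling and the equivalence of norms on polynomials,
\[
\|Op-p\|_{L^2(B_G)}\le h|B_G|^{1/2}\sup_{2B_G}|\nabla p|\le C\frac hb\|p\|_{L^2(B_G)}\le\frac12\|p\|_{L^2(B_G)}
\]
if $L$ is large. So $p\mapsto Op|_{B_G}$ is injective, and $Op_G$ is the orthogonal projection of $Ov$ onto its range. This shows that $R$ is well defined, linear and exact on polynomials of degree at most $k$. Since $B_G\subset3G$,
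\[
\|p_G\|_{L^2(G)}\lesssim\|p_G\|_{L^2(B_G)}\le2\|Op_G\|_{L^2(B_G)}\le2\|Ov\|_{L^2(B_G)} .
\]
The balls $B_G$ have bounded overlap, so summing the squares gives $\|Rv\|\lesssim\|v\|_\mu$. The bound for $R\otimes R$ follows by applying this in each variable.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
The operator $R\otimes R$ reproduces every polynomial $p$ in $(x,y)$ of degree at most $k$. Apply the local bound of Lemma \ref{lem:stable} in each variable. The $L^2$ norm of $(R\otimes R)g-g$ on $(G\times G')\cap\cD^2$ is then at most a constant times
\[
\|g-p\|_{L^2(3G\times3G')}\quad\text{if }O\ne I_h,\qquad b^d\sup_{3G\times3G'}|g-p|\quad\text{if }O=I_h .
\]
Choose $p$ by the Bramble--Hilbert lemma in the first case and by Taylor's formula in the second. This bounds each expression by $Cb^{k+1}$ times the same expression with $\nabla^{k+1}g$ in place of $g-p$. Summing the squares over $G$ and $G'$ gives the claim, since $\|\cdot\|_{(Cb)}\lesssim\|\cdot\|_{(b)}$.
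\end{proof}

\subsection{Proofs of Section \ref{sec:theory}}

\begin{proof}[Proof of Proposition \ref{prop:elliptic}]
The form is bounded and satisfies G{\aa}rding's inequality, so $S$ is analytic. For these operators and boundary conditions, $S(t)$ has a kernel bounded by $Ct^{-d/2}e^{Ct-c|x-y|^2/t}$, see \cite{Daners} and \cite[Chapter 6]{Ouhabaz}. For an analytic semigroup, a bound of this form also holds for $t\partial_tp_t$ \cite[Chapter 6]{Ouhabaz}. Both kernels are continuous in the interior by the De Giorgi--Nash theorem. This gives Assumption \ref{ass:A}(A).

For (B), fix $x\in\cD$ and let $r=\rho(x)$. If $t>r^2$, then (B) follows from (A), so let $t\le r^2$. Choose $\chi\in C_c^\infty(B(x,3r/4))$ with $0\le\chi\le1$, $\chi=1$ on $B(x,r/2)$ and $|\nabla\chi|\lesssim1/r$. For $x'\in B(x,r/8)$, the function $v=p_t(x',\cdot)=S(t/2)^*p_{t/2}(x',\cdot)$ lies in $\dom(A^*)$ and satisfies $A^*v=-\partial_tv$. On the shell $\Sigma'=\{r/4<|y-x|<r\}$, (A) gives
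\[
|v|+r^2|\partial_tv|\lesssim r^{-d}e^{-cr^2/t}.
\]
On the smaller shell $\Sigma=\{r/2<|y-x|<3r/4\}$, Caccioppoli's inequality gives
\[
\|\nabla v\|_{L^2(\Sigma)}\lesssim r^{-1}\|v\|_{L^2(\Sigma')}+r\|\partial_tv\|_{L^2(\Sigma')}\lesssim r^{-1-d/2}e^{-cr^2/t}.
\]
Since $\nabla\chi$ vanishes outside $\Sigma$ and $\|v\|_{L^1}\lesssim1$, it follows that
\[
|\partial_tS(t)\chi(x')|=|\mathfrak a(\chi,v)|\lesssim1+r^{-2}e^{-cr^2/t}.
\]
Integrate in time and use that $S(\epsilon)\chi\to\chi$ in $H$ as $\epsilon\to0$. This gives
\[
|S(t)\chi(x')-1|+t|\partial_tS(t)\chi(x')|\lesssim t+e^{-cr^2/t}
\]
for almost every $x'\in B(x,r/8)$, and by continuity for $x'=x$. By (A), both $S(t)(1-\chi)(x)$ and $t\partial_tS(t)(1-\chi)(x)$ are $\cO(e^{-cr^2/t})$. This proves (B).

For (C), let $\phi$ lie in the form domain and put $w=S(t)\phi-\phi$. The inequalities of G{\aa}rding and Young give
\[
\tfrac12\partial_t\|w\|^2=-\mathfrak a(w+\phi,w)\le C\|w\|^2+C\|\phi\|_{H^1}^2 .
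\]
Hence $\|w\|\lesssim t^{1/2}\|\phi\|_{H^1}$. For $\phi\in\dom(A)$ we have $\|w\|=\cO(t)$, and $\dom(A)$ is dense in the form domain. So $\|w\|=o(t^{1/2})$ for every $\phi$ in the form domain. If $a$ is Lipschitz and $\phi\in C_c^\infty(\cD)$, then $\phi\in\dom(A)$ and $A\phi$ is bounded. In that case $w=-\int_0^tS(r)A\phi\dd r$ is uniformly $\cO(t)$ by (A).
\end{proof}

We next record three consequences of the assumptions. Let
\[
\delta_l=((l+1)\Delta)^{1/2},\qquad\theta_l=\min(1,\delta_l/b),
\]
so that $\delta_l\le\theta_l\le1$. First, for each $u$ there is a probability measure $\nu_l$ on $\R^d$ such that
\begin{equation}\label{eq:dom}
|D_lv(x)|\lesssim\frac1{l+1}\int|(\ind_\cD v)(x+w)|\,\nu_l(\mathrm{d}w),\qquad\int|w|^2\,\nu_l(\mathrm{d}w)\lesssim\delta_l^2 .
\end{equation}
For $l\le1$ this follows from the bound on $p_t$ in Assumption \ref{ass:A}(A), with $\nu_l$ a mixture of Gaussian laws and, for $l=0$, the point mass at zero. For $l\ge2$, write $D_l=\int_{u+(l-1)\Delta}^{u+l\Delta}\partial_tS(t)\dd t$, use the bound on $\partial_tp_t$, and average the Gaussian laws over $t$. Second, the same argument applied to Assumption \ref{ass:A}(B) gives
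\begin{equation}\label{eq:one}
(l+1)|D_l1(x)|\lesssim\delta_l^2+e^{-c\rho(x)^2/\delta_l^2}\lesssim\theta_l\qquad\text{if }\rho(x)\ge\kappa b .
\end{equation}
Third,
\begin{equation}\label{eq:layer}
\mu(\rho\le t)\lesssim t\qquad\text{for all }t>0 .
\end{equation}
Indeed, the left side vanishes for $t<\kappa b$. Otherwise $h\le t$, and it is at most the volume of $\{\rho\le2t\}$.

The following bias estimate is the main step.

\begin{lemma}\label{lem:bias}
Let Assumption \ref{ass:A} hold, let $R$ be as in Section \ref{sec:sampling}, and let $0<s<k+1$. Then $\beta(q)\lesssim|q|_s(b^s+\Delta^{1/2})$, and this bound uses only parts (A) and (B) of the assumption. If $s>1$, then
\[
\beta(q)\le|q|_s\big(Cb^s+\varepsilon_n\Delta^{1/2}\big)
\]
for a sequence $\varepsilon_n\to0$ that does not depend on $q$.
\end{lemma}

\begin{proof}
By homogeneity we may assume $|q|_s<1$. We write $q$ also for an extension at which the expression defining $|q|_s$ is less than one. All bounds below are uniform in $u$.

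\emph{Step 1: smoothing.} Let $g_r=q*\varphi_r*\varphi_r$ and $g=g_b$. Convolution with an integrable function is bounded for $\|\cdot\|_{(r)}$, so
\begin{equation}\label{eq:rough}
\|q-g\|_{(b)}\lesssim b^s .
\end{equation}
Let $r$ range over $\{b,2b,4b,\dots\}\cap(0,1]$. Put $\psi_r=g_r-g_{2r}$, except that $\psi_r=g_r$ for the largest $r$. Then $g=\sum_r\psi_r$. From
\[
g_r-g_{2r}=(q*\varphi_r-q*\varphi_{2r})*(\varphi_r+\varphi_{2r})
\]
we get, for each fixed $j\ge0$, the first of the bounds
\begin{equation}\label{eq:psi}
\|\nabla^j\psi_r\|_{(r)}\lesssim r^{s-j},\qquad\sup|\nabla\psi_r|\lesssim r^{-d-1}.
\end{equation}
For the largest $r$, which exceeds $1/2$, it follows from $\|q\|_{(1)}\le1$. The second bound follows from the Cauchy--Schwarz inequality. With $\Lambda=\sum_rr^{s-1}\gtrsim1$, summation gives
\begin{equation}\label{eq:g}
\|g\|_{(b)}\lesssim1,\quad\|\nabla g\|_{(b)}\lesssim\Lambda,\quad\|\nabla^2g\|_{(b)}\lesssim\Lambda/b,\quad\|\nabla^{k+1}g\|_{(b)}\lesssim b^{s-k-1}.
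\end{equation}

Lemma \ref{lem:stable}, \eqref{eq:sampling}, \eqref{eq:dom}, \eqref{eq:rough} and Minkowski's inequality show that $\beta(q-g)\lesssim b^s\sum_l(l+1)^{-2}\lesssim b^s$. Lemma \ref{lem:approx} and \eqref{eq:g} give $\|(R\otimes R)g-g\|\lesssim b^s$. Therefore
\begin{equation}\label{eq:reduce}
\beta(q)\lesssim b^s+\sup_u\Big(\|(D_0\otimes I)g\|_\mu+\sum_l\|(D_l\otimes D_l)g\|_\mu\Big).
\end{equation}
We expand $g(z+w)=g(z)+\nabla g(z)\cdot w+\mathrm{Rem}(z,w)$, where $z=(x,y)$. The integral form of the remainder, \eqref{eq:sampling} and \eqref{eq:g} give
\begin{equation}\label{eq:rem}
\|\mathrm{Rem}(\cdot,w)\|_\mu\lesssim\Lambda\min(|w|,|w|^2/b).
\end{equation}

\emph{Step 2: the size of $g$ near $\partial\cD\times\partial\cD$.} Let $\bar\rho(z)=\max(\rho(x),\rho(y))$. We claim that
\begin{equation}\label{eq:corner}
\|g\ind_{\{\bar\rho\le t\}}\|_\mu\lesssim\Lambda t\qquad\text{for all }t>0 .
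\end{equation}
If $O=I_h$, then $\sup|g|\lesssim\sup|q|\lesssim\|q\|_{(1)}$, and the claim follows from \eqref{eq:layer}. Otherwise we use, for $0<r\le1$,
\[
\int_{\cD\cap\{\rho\le t\}}v^2\lesssim t\int_{\R^d}\big(r^{-1}v^2+r|\nabla v|^2\big).
\]
This is trivial for $t$ bounded away from zero. For small $t$, cover the layer by finitely many Lipschitz charts. In a chart, each line in the graph direction meets the layer in a set of length $\cO(t)$. On such a line $\sup v^2\le\int(r^{-1}v^2+r|v'|^2)$, and integration over the lines proves the inequality. Applying it in $x$ and then in $y$, we obtain from \eqref{eq:psi}
\[
\|\psi_r\ind_{\{\bar\rho\le t\}}\|_\mu\lesssim\frac tr\sum_{j\le2}r^j\|\nabla^j\psi_r\|_{(r)}\lesssim t\,r^{s-1}.
\]
Summing over $r$ proves \eqref{eq:corner}.

\emph{Step 3: the two-sided terms.} Let $M_l(x)\in\R^d$ be the value at $x$ of $D_l$ applied to $x'\mapsto x'-x$. By \eqref{eq:dom}, $|M_l|\lesssim\delta_l/(l+1)$. The constant and linear terms of the expansion contribute
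\[
g(z)\,D_l1(x)\,D_l1(y)+\nabla_xg(z)\cdot M_l(x)\,D_l1(y)+\nabla_yg(z)\cdot M_l(y)\,D_l1(x)
\]
to $(D_l\otimes D_l)g(z)$. By \eqref{eq:one} and \eqref{eq:g}, the last two terms have norm $\cO((l+1)^{-2}\Lambda\delta_l\theta_l)$. By \eqref{eq:dom} and \eqref{eq:rem}, so does the contribution of the remainder. By \eqref{eq:one}, the norm of the first term is at most
\[
C(l+1)^{-2}\big(\delta_l^2\|g\|_\mu+\|g\,e^{-c\bar\rho^2/\delta_l^2}\|_\mu\big).
\]
Split $\cD^2$ into the sets $\{i\delta_l\le\bar\rho<(i+1)\delta_l\}$. Since $\bar\rho\ge\kappa b$ on the support of $\mu\otimes\mu$, \eqref{eq:corner} gives
\[
\|g\,e^{-c\bar\rho^2/\delta_l^2}\|_\mu\lesssim e^{-c\kappa^2b^2/(2\delta_l^2)}\sum_{i\ge0}e^{-ci^2/2}\Lambda(i+1)\delta_l\lesssim\Lambda\delta_l\theta_l .
\]
Using $\theta_l\le(\delta_l/b)^{1/2}$, we conclude that
\begin{equation}\label{eq:two}
\sum_l\|(D_l\otimes D_l)g\|_\mu\lesssim\Lambda\sum_l\frac{\delta_l\theta_l}{(l+1)^2}\lesssim\Lambda\Delta^{3/4}b^{-1/2}\le\frac{\Lambda\Delta^{1/2}}{(\log n)^{1/2}} .
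\end{equation}

\emph{Step 4: the one-sided term.} By \eqref{eq:b} and \eqref{eq:one}, $|D_01|\lesssim\Delta+e^{-c(\log n)^2}\lesssim\Delta$ on the support of $\mu$. The expansion in $x$ alone, together with \eqref{eq:rem} and the two bounds in \eqref{eq:psi}, gives
\begin{equation}\label{eq:onesided}
\|(D_0\otimes I)g\|_\mu\lesssim\Delta+\frac{\Lambda\Delta}b+\sum_r\min\big(r^{s-1}\Delta^{1/2},\ r^{-d-1}\|M_0\|_\mu\big).
\end{equation}
By \eqref{eq:reduce}, \eqref{eq:two} and \eqref{eq:onesided}, $\beta(q)\lesssim b^s+\Lambda\Delta^{1/2}$. If $s>1$, then $\Lambda\lesssim1$. If $s=1$, then $\Lambda\lesssim\log n$, and if $s<1$, then $\Lambda\lesssim b^{s-1}$. In the last two cases $\Lambda\Delta^{1/2}\lesssim b^s$ by \eqref{eq:b}. This proves the first assertion.

\emph{Step 5: the first moment.} We show that $\sup_u\|M_0\|_\mu=o(\Delta^{1/2})$. Fix $t>0$. By \eqref{eq:layer}, the set $\{\rho\le t\}$ contributes at most $C(t\Delta)^{1/2}$. Choose $\chi\in C_c^\infty(\cD)$ with $0\le\chi\le1$ and $\chi=1$ on $\{\rho\ge t/2\}$, and let $\phi_i(x)=x_i\chi(x)$. For $\rho(x)>t$, the $i$th coordinate of $M_0(x)$ is
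\[
D_0\phi_i(x)-x_iD_0\chi(x)+\int_\cD p_u(x,y)(y_i-x_i)(1-\chi(y))\dd y .
\]
The integrand vanishes for $|y-x|<t/2$, so the integral is $\cO(\Delta/t)$. The other two terms are $o(\Delta^{1/2})$ in $L^2(\mu)$ by Assumption \ref{ass:A}(C). Letting $n\to\infty$ and then $t\to0$ proves the claim.

Now let $s>1$. For every $\epsilon>0$, the sum in \eqref{eq:onesided} is at most
\[
C\epsilon^{s-1}\Delta^{1/2}+C\epsilon^{-d-1}\|M_0\|_\mu ,
\]
so it is $o(\Delta^{1/2})$. The other terms in \eqref{eq:onesided} and the right side of \eqref{eq:two} are $o(\Delta^{1/2})$ as well. None of these bounds depends on $q$, so \eqref{eq:reduce} gives the second assertion.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:rate} and \ref{thm:clt}]
Lemma \ref{lem:stable} and \eqref{eq:dom} give \eqref{eq:K1}. In particular,
\[
\sum_{i>m}\|\eta_i\|^2\lesssim\|X_0\|_\cB^2/m\lesssim\|X_0\|_\cB^2\Delta^{2/3}.
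\]
Since $\tau\le1/2$, Proposition \ref{prop:key} and Lemma \ref{lem:bias} yield $\|\widehat Q-\bar Q\|_2\lesssim\Delta^{1/2}+b^s$. Inserting \eqref{eq:b} proves Theorem \ref{thm:rate}.

Under the conditions of Theorem \ref{thm:clt}, $b^s=o(\Delta^{1/2})$. By \eqref{eq:K1} it suffices to check \eqref{eq:K2} for Lipschitz $v$, as these functions are dense in $\cB$. For such $v$, the local bound of Lemma \ref{lem:stable} and the reproduction of constants give $\|Rv-v\|=\cO(b)$. Moreover, \eqref{eq:dom} and \eqref{eq:one} give $|D_lv|=\cO(\theta_l)$ on the support of $\mu$, and $\theta_l\to0$ for fixed $l$. So \eqref{eq:K2} holds. Proposition \ref{prop:key} and the second part of Lemma \ref{lem:bias} now give
\[
\|(1-\tau)(\widehat Q-\bar Q)-Z_n\|_2=o(\Delta^{1/2}).
\]
Since $\tau\to0$, Theorem \ref{thm:clt} follows from \eqref{eq:bsv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
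We use Le Cam's two-point bound \cite[Section 2.2 and Theorem 2.2]{Tsybakov}: if the laws of the data under two models have bounded Kullback--Leibler divergence, the maximal risk is at least a constant times the distance between the two targets. It suffices to give one pair of models for each of the three terms.

The functions $e_j(x)=2^{d/2}\sin(j\pi x_1)\prod_{i\ge2}\sin(\pi x_i)$ are normalized eigenfunctions of $A_0$, with eigenvalues $\lambda_j=\pi^2(j^2+d-1)$. Extend $e_j^{\otimes2}$ by the same formula multiplied by a fixed smooth cutoff. By Taylor's formula, this extension satisfies
\[
\|\tilde q-\tilde q*\varphi_r\|_{(r)}\lesssim\min(1,(jr)^{k+1})\le(jr)^s .
\]
Hence there is $\epsilon>0$ such that, with $Q^{(j)}=\epsilon j^{-s}e_j^{\otimes2}$, the class contains $\vartheta Q^{(j)}$ for all $j\ge1$ and $\vartheta\in[0,2]$. Under such a model, $X$ is $e_j$ multiplied by a scalar Ornstein--Uhlenbeck process. The data are a function of the values of this process at the times $t_i$, which form a Gaussian autoregression started at zero.

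First let $O\ne I$ and $j=2M$. Then $Oe_j=0$, so the data vanish under both $(A_0,0)$ and $(A_0,Q^{(j)})$. The targets are at distance $\epsilon(2M)^{-s}\gtrsim h^s$.

Next compare $(A_0,(1+n^{-1/2})Q^{(1)})$ with $(A_0,Q^{(1)})$. The autoregressions have the same coefficient, and their innovation variances have ratio $1+n^{-1/2}$. The divergence is at most $\frac n2(n^{-1/2}-\log(1+n^{-1/2}))\le1/4$. The targets are at distance $\epsilon\Delta^{1/2}$.

Finally let $j=\lceil(n\log n)^{1/2}\rceil$, and compare the models $(\vartheta A_0,\vartheta Q^{(j)})$ for $\vartheta=1,2$. The autoregression has coefficient $\alpha_\vartheta=e^{-\vartheta\lambda_j\Delta}\le1/n$ and innovation variance $v(1-\alpha_\vartheta^2)$, where $v=\epsilon j^{-s}/(2\lambda_j)$ does not depend on $\vartheta$. Its marginal variances are at most $v$. Each transition therefore contributes $\cO(n^{-2})$ to the divergence, and the total is $\cO(1/n)$. The targets are at distance $\epsilon j^{-s}\gtrsim(\Delta/\log n)^{s/2}$.
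\end{proof}

\subsection{Proofs of Section \ref{sec:gof}}

\begin{proof}[Proof of Theorem \ref{thm:gof}]
The argument follows \cite[Section 5]{PS}. The nonzero eigenvalues of $\Gamma$ are the nonzero numbers $2\ell_i\ell_j$, $j\le i$. By Theorem \ref{thm:clt}, $n\|\widehat Q-Q\|^2$ converges in law to $V(Q)$.

For $Q\ne0$, the distribution function of $V(Q)$ is continuous and strictly increasing on $[0,\infty)$. The ordered eigenvalue sequence is an $\ell^1$-valued Lipschitz function of the operator in trace norm. Hence $Q\mapsto V(Q)$ is continuous into $L^1(\Omega)$, and $c_\alpha$ is continuous on $\mathcal Q$. By compactness, the trace and Hilbert--Schmidt topologies agree on $\mathcal Q$.

Let $Q\in\mathcal Q$. Then $\|\widehat Q-Q^\circ\|\le\|\widehat Q-Q\|$, with equality if $\mathcal Q$ is a single point. Thus $Q^\circ\to Q$ and $c_\alpha(Q^\circ)\to c_\alpha(Q)$ in probability. The statements on the level follow from Slutsky's lemma. If $Q\notin\mathcal Q$, then $\|\widehat Q-Q^\circ\|$ converges in probability to the positive distance from $Q$ to $\mathcal Q$. Since $c_\alpha$ is bounded on $\mathcal Q$, the test rejects with probability tending to one.
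\end{proof}

\end{document}
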